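# The generalized stable set problem for claw-free bidirected graphs in $O(n^2\log n)$ time, and its extension to fork-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nakamura and Tamura proved that the generalized stable set problem can be solved in polynomial time for a simple and transitive bidirected graph whose underlying graph is claw-free. We show that this problem reduces in linear time to one maximum weight stable set problem on the underlying graph itself. Hence it can be solved in $O(n^2\log n)$ time for $n$ vertices. For simple and transitive bidirected graphs, we then extend polynomial solvability from claw-free to fork-free and to apple-free underlying graphs. We also show that quasi-polynomial time suffices when the underlying graph excludes a fixed forest of paths and subdivided claws as an induced subgraph.

## 1 Introduction

A set of pairwise nonadjacent vertices of an undirected graph is called *stable*. For rational vertex weights $w$, the *maximum weight stable set problem* (MWSSP) asks for a stable set $S$ with the largest value of $w(S)=\sum_{v\in S}w_v$. It is a 0–1 program with one constraint $x_u+x_v\le 1$ for each edge. Allowing either sign on each variable gives the *generalized stable set problem* (GSSP):

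$$
\text{[GSSP]}\qquad \text{maximize } w\cdot x\quad\text{subject to}\quad
\begin{array}{ll}
x_u+x_v\le 1 & \text{for } (u,v)\in E^{++},\\
-x_u-x_v\le -1 & \text{for } (u,v)\in E^{--},\\
x_u-x_v\le 0 & \text{for } (u,v)\in E^{+-},\\
x_v\in\{0,1\} & \text{for } v\in V.
\end{array}
$$

The constraints are recorded in a *bidirected graph* $G=(V,E)$. Each constraint is an edge, and each end of the edge carries the sign of the corresponding coefficient. A *solution* of $G$ is a subset of $V$ whose incidence vector is feasible. Forgetting the signs gives the *underlying graph* $\underline G$. We put $n=|V|$ and $m=|E|$.

A bidirected graph is *simple* if it has neither loops nor parallel edges. It is *transitive* if it satisfies the following condition.

> **(T)** If edges $uv$ and $vz$ have opposite signs at $v$, then there is an edge $uz$ with the sign of $uv$ at $u$ and the sign of $vz$ at $z$.

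We call $G$ *closed* if it is simple and transitive. By a result of Johnson and Padberg [10], every feasible instance can be brought into this form in polynomial time. For an undirected graph $H$, we say that $G$ is *$H$-free* if $G$ is closed and $\underline G$ has no induced subgraph isomorphic to $H$. The same convention applies to families of graphs. Thus, as in [14], closedness is part of the definition.

Let $S_{a,b,c}$ be the tree formed by three paths with $a$, $b$ and $c$ edges that share one end. The *claw* is $S_{1,1,1}$ and the *fork* is $S_{1,1,2}$. An *apple* is a chordless cycle of length at least four with one pendant vertex attached. The *banner* is the apple whose cycle has length four. Forks and apples contain claws, so the fork-free and the apple-free graphs both include the claw-free graphs, and both inclusions are proper.

For claw-free undirected graphs, the MWSSP is solved by Minty's algorithm [13], as revised by Nakamura and Tamura [16]. Faenza, Oriolo and Stauffer [7] lowered the time to $O(n^3)$, and Nobili and Sassano [17] lowered it to $O(n^2\log n)$. The MWSSP is also polynomially solvable for fork-free graphs [12] and for apple-free graphs [5]. Gartland et al. [9] solved it in quasi-polynomial time for graphs that exclude a fixed forest of paths and subdivided claws.

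Less is known about the GSSP. It is polynomially solvable for perfect bidirected graphs [19], and in linear time for triangulated ones [15]. The work closest to ours is that of Nakamura and Tamura [14], who proved polynomial solvability for claw-free bidirected graphs. They observed that the known transformations to the MWSSP [18, 19] can create claws. They therefore extended Minty's method and combined it with fractional programming. Their algorithm solves a matching problem for every two vertices inside a nested iteration. We know of no published improvement of their theorem.

In this paper we improve both its running time and its range.

1. For claw-free bidirected graphs, the GSSP reduces in $O(n+m)$ time to a single MWSSP on $\underline G$ with new weights. It is therefore solvable in $O(n^2\log n)$ time (Theorem 4.3).
2. The GSSP is polynomially solvable for fork-free bidirected graphs (Theorem 5.4). For banner-free bidirected graphs it reduces in polynomial time to the MWSSP on induced subgraphs of $\underline G$, so it is polynomially solvable in the apple-free case (Theorem 5.6).
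3. For every finite family $\mathcal F$, the GSSP for $\mathcal F$-free bidirected graphs is solvable in quasi-polynomial time if $\mathcal F$ contains a forest of paths and subdivided claws, and is NP-hard otherwise (Theorem 6.2). This follows from [2, 9] and one short lemma.

In the first statement, the closed graph is given by adjacency lists, and an addition, subtraction or comparison of weights counts as one step. The MWSSP is a special case of the GSSP, so for claw-free graphs the two problems have the same complexity up to an additive linear term.

## 2 Closed bidirected graphs and their solutions

This section collects the basic facts that we need. They are essentially known from [10, 14] and from the theory of median graphs [3], and we prove them in the form used later. Throughout, $G$ is closed. Its induced subgraphs are then closed as well.

Adjacency, cliques, stable sets and components refer to $\underline G$. We write $N(v)$ for the neighborhood of $v$, and put $N[v]=N(v)\cup\{v\}$ and $N[S]=\bigcup_{v\in S}N[v]$. Two disjoint sets are *complete* to each other if every vertex of one is adjacent to every vertex of the other. The set $N(v)$ splits into two *sides* $N^+(v)$ and $N^-(v)$, according to the sign of the edge at $v$. By (T), the two sides of a vertex are complete to each other.

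Given $X\subseteq V$, an edge is *active* at its end $v$ if its sign there is plus and $v\in X$, or its sign there is minus and $v\notin X$. Then $X$ is a solution if and only if no edge is active at both ends.

**Lemma 2.1.** *For every $U\subseteq V$ and every solution $Y$ of $G[U]$, there is a solution $X$ of $G$ with $X\cap U=Y$. It can be found in $O(n+m)$ time.*

*Proof.* We add the vertices outside $U$ one at a time. Suppose that a vertex $v$ can be neither included nor excluded. Then there are edges $uv$ and $vz$ with $u,z\in U$ which are active at $u$ and $z$ and have opposite signs at $v$. By (T), the edge $uz$ is active at both ends, a contradiction. A valid choice for $v$ is found by scanning its edges. ∎

Following [14], the *reflection* $G{:}U$ is obtained by reversing all signs at the vertices of $U$, and $w{:}U$ by negating the weights on $U$. Reflection preserves closedness and the underlying graph. The map $X\mapsto X\triangle U$ takes the solutions of $G$ onto those of $G{:}U$, and $(w{:}U)(X\triangle U)=w(X)-w(U)$. Hence the two instances are equivalent.

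We call $G$ *pure* if it has no $(-,-)$-edge, that is, if $\emptyset$ is a solution. Reflection at any solution gives a pure graph. In a pure graph we write $v\prec u$ if $u\in N^-(v)$, so that the edge $uv$ expresses $x_u\le x_v$. The ends of a $(+,+)$-edge are said to *conflict*. By (T), the relation $\prec$ is a strict partial order. Moreover, conflicts are inherited upward: if $v\prec u$ and $v$ conflicts with $z$, then $u$ conflicts with $z$. The solutions are exactly the conflict-free down-sets. Put

$$\operatorname{ex}(u)=\{v\mid v\preceq u\},\qquad \operatorname{ex}(S)=\bigcup_{u\in S}\operatorname{ex}(u).$$

If $S$ is stable, then $\operatorname{ex}(S)$ is a solution, because a conflict in it would be inherited by $S$. Conversely, the maximal elements of a solution $X$ form a stable set $S$ with $X=\operatorname{ex}(S)$. This set is the *base* of $X$.

Deleting maximal elements from a solution leaves a solution. So each stable set $S$ of a pure graph determines a solution and a value

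$$X(S)=\operatorname{ex}(S)\setminus\{u\in S\mid w_u<0\},\qquad g(S)=w(X(S)).$$

**Lemma 2.2.** *For every solution $X$ there is a maximal stable set $S$ such that $X\triangle T$ is a solution for all $T\subseteq S$. If $G$ is pure, this set satisfies $w(X)\le g(S)$.*

*Proof.* In the pure graph $G{:}X$, let $S$ be maximal among the stable sets that consist of minimal elements. Every $T\subseteq S$ is a solution of $G{:}X$, so $X\triangle T$ is a solution of $G$. For any vertex $v$, take a minimal element $v_0\preceq v$ of $G{:}X$. Either $v_0\in S$, or $v_0$ conflicts with a vertex of $S$. In both cases $v\in N[S]$. Thus $S$ is a maximal stable set.

Now let $G$ be pure, and consider its own order. The solution $X\cup S$ contains $\operatorname{ex}(S)$. Conversely, let $v\in X\setminus S$, and let $u\in S$ be a neighbor of $v$. Both $X$ and $X\triangle\{u\}$ are solutions, so $uv$ is not active at $v$. This means $v\prec u$. Hence $X=\operatorname{ex}(S)\setminus(S\setminus X)$, which gives $w(X)\le g(S)$. ∎

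Consequently, the optimal value for a pure graph is the maximum of $g$ over all stable sets, and it is attained at a maximal stable set.

For a vertex $z$ of any closed graph, let $\Gamma(z)=\{u\in N(z)\mid z\in N^-(u)\}$. A set $X$ satisfies $X\cap N(z)=\Gamma(z)$ if and only if no edge $uz$ is active at $u$.

**Lemma 2.3.** *For every $z\in V$ and every solution $Y$ of $G-N(z)$, the set $\Gamma(z)\cup Y$ is a solution of $G$. If $V\ne\emptyset$, every solution of $G$ has this form for some $z$.*

*Proof.* Suppose that an edge $ut$ is active at $u\in N(z)$ with respect to $\Gamma(z)\cup Y$. Then $ut$ and $uz$ have opposite signs at $u$. By (T), $tz$ is an edge with the same sign at $t$ as $ut$. The edge $tz$ is not active at $t$, so neither is $ut$. This proves the first assertion.

For the second, given a solution $X$, take $z$ in the set $S$ of Lemma 2.2. Both $X$ and $X\triangle\{z\}$ are solutions, so no edge $uz$ is active at $u$. ∎

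## 3 A reduction to the MWSSP by changing the weights

The function $g$ is not linear, because the sets $\operatorname{ex}(u)$ with $u\in S$ may overlap. This is the difficulty of "induced weights" in [14]. We shall choose a reflection after which every overlap can only increase $g$, and then account for the increase by raising the weights on certain neighborhoods.

A *pair* will always mean a stable set of size two, and a *triple* a stable set of size three. In this section we assume the following condition.

> **(∗)** If two pairs $P$ and $Q$ are complete to each other, then $N[P]=N[Q]$.

A vertex of $N[P]\setminus N[Q]$ would form a banner or a $K_{2,3}$ together with $P\cup Q$. Hence (∗) holds if $G$ is banner-free and $K_{2,3}$-free. In particular, it holds if $G$ is claw-free.

The *core* $C$ of $G$ is the set of vertices $v$ such that each side of $v$ contains a pair. It is invariant under reflection.

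**Lemma 3.1.**

(a) *For $v\in C$, all pairs $P\subseteq N(v)$ have the same set $N[P]$, which we denote by $R(v)$. Moreover $N[v]\subseteq R(v)$, and $N(v)$ contains no triple.*

(b) *Let $P\subseteq N(v)$ and $P'\subseteq N(v')$ be distinct pairs, where $v,v'\in C$. If $P\cup P'$ is stable, then $P\cap P'=\emptyset$.*

(c) *On each component $K$ of $G[C]$, the set $R(v)$ is constant. Moreover $K$ contains no triple.*

*Proof.* (a) Each pair in $N(v)$ lies within one side and is complete to all pairs in the other side. Both sides contain pairs, so (∗) gives the first assertion. Each side is complete to a pair in the other side, whence $N[v]\subseteq R(v)$. If $P\cup\{u\}$ were a triple in $N(v)$, we would have $u\notin N[P]=R(v)$, which is impossible.

(b) Suppose that $P=\{u,t\}$ and $P'=\{t,u'\}$. Take a pair $Q$ in the side of $v'$ that does not contain $P'$. The set $N[Q]=N[P']$ contains $v$ but not $u$. Since $v$ is adjacent to $u$, we have $v\notin Q$. So $v$ has a neighbor $b\in Q$, and $\{u,b\}$ is a pair in $N(v)$. As $b$ is adjacent to $u'$, part (a) gives $u'\in N[\{u,b\}]=N[P]$. This contradicts the stability of $P\cup P'$.

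(c) Let $v,v'\in C$ be adjacent. The side of $v'$ that does not contain $v$ contains a pair, and this pair also lies in $N(v)$. Hence $R(v)=R(v')$. By (a), the common value of $R$ on $K$ contains $K$.

Suppose that $K$ contains a triple. Choose a triple and its labeling $v_1,v_2,v_3$ so that the distance from $v_1$ to $v_2$ in $G[K]$ is minimum. If this distance were at least three, all three distances would be at least three. Replacing $v_1$ by the next vertex of a shortest path to $v_2$ would then give a better triple. So $v_1$ and $v_2$ have a common neighbor $p\in K$. But then $v_3\in R(p)=N[\{v_1,v_2\}]$, a contradiction. ∎

We call an instance $(G,w)$ *normal* if $G$ is pure and

- **(N1)** $N^-(v)$ is a clique for every $v\notin C$, and
- **(N2)** $w(Y)\le 0$ for every solution $Y\subseteq C$.

For a pure graph, let $Z$ denote the set of vertices $v$ such that $N^-(v)$ contains a pair. Clearly $C\subseteq Z$.

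**Lemma 3.2.** *The following three reflections, applied in turn, make any instance normal:*

(i) *reflection at an arbitrary solution;*

(ii) *reflection at $Z\setminus C$;*

(iii) *reflection at an optimal solution of $G[C]$.*

*After (ii), the graph is pure and $C$ is a down-set.*

*Proof.* After (i) the graph is pure. By (T), if $v\prec u$, then $N^-(u)\subseteq N^-(v)$ and $N^+(v)\subseteq N^+(u)$. It follows that $Z$ and $Z\setminus C$ are down-sets. If $u$ and $v$ conflict, then $N^-(u)\subseteq N^+(v)$. Therefore

$$\text{two conflicting vertices of } Z \text{ both belong to } C. \tag{1}$$

Thus $Z\setminus C$ is a solution, and (ii) preserves purity. It exchanges the two sides of each vertex of $Z\setminus C$ and of no other vertex, so it establishes (N1).

In the new graph $Z=C$, so $C$ is a down-set. Hence the solutions of $G[C]$ are the solutions of $G$ contained in $C$. Reflection (iii) therefore preserves purity, and it does not affect (N1). It makes $\emptyset$ an optimal solution of $G[C]$, which gives (N2). ∎

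Step (iii) is easy to carry out. The components of $G[C]$ can be treated separately, and by Lemma 3.1(c) each solution of a component has a base of size at most two.

For the rest of this section, let $(G,w)$ be normal. For vertices $u,u'$ put $J(u,u')=\operatorname{ex}(u)\cap\operatorname{ex}(u')$. We also write $J(P)$ for this set when $P=\{u,u'\}$ is a pair. Define

$$c_u=w(\operatorname{ex}(u))+\max\{0,-w_u\},\qquad q(P)=-w(J(P)).$$

**Lemma 3.3.** *Every pair $P$ satisfies $J(P)\subseteq C$ and $q(P)\ge 0$. Every stable set $S$ satisfies*

$$g(S)=c(S)+\sum\{q(P)\mid P\subseteq S\text{ is a pair}\}.$$

*Proof.* If $v\in J(P)$, then $P\subseteq N^-(v)$, so $v\in C$ by (N1). The set $J(P)$ is a conflict-free down-set, so $q(P)\ge 0$ by (N2). By Lemma 3.1(a), no vertex lies in $\operatorname{ex}(u)$ for three different $u\in S$. The formula now follows by inclusion and exclusion. ∎

It remains to remove the quadratic terms. As in the gadget reductions for claw-free graphs [7], we use the fact that stable sets with the same closed neighborhood are interchangeable. Here, however, the graph stays unchanged.

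Let $R_1,\dots,R_k$ be the distinct sets $R(v)$ with $v\in C$, and choose $v_i\in C$ with $R(v_i)=R_i$. Let $\mathcal P_i$ consist of

- the pairs contained in $N(v_i)$, and
- the pairs $P$ for which $J(P)$ contains a vertex $v$ with $R(v)=R_i$.

Each $P\in\mathcal P_i$ lies in the neighborhood of a core vertex and satisfies $N[P]=R_i$. In particular, the families $\mathcal P_i$ are disjoint. We call their members *special*. A pair that is not special has $J(P)=\emptyset$ and $q(P)=0$.

Choose $P_i^*\in\mathcal P_i$ maximizing $c(P)+q(P)$, and let $\gamma_i$ be this maximum. Choose $P_i^\circ$ maximizing $c(P)$ among the pairs contained in $N(v_i)$. Put

$$\mu_i=\gamma_i-c(P_i^\circ),\qquad \mu=\sum_{i=1}^k\mu_i,\qquad \hat w_u=c_u+\sum\{\mu_i\mid u\in N[v_i]\}. \tag{2}$$

Since $q(P_i^\circ)\ge0$, we have $\mu_i\ge 0$.

For a stable set $S$, let $I(S)$ be the set of indices $i$ such that $S$ contains a member $P_i$ of $\mathcal P_i$. This member is unique, because it equals $S\cap R_i$. By Lemma 3.1(b), the pairs $P_i$ with $i\in I(S)$ are disjoint. Let $S_0$ be the remainder of $S$, and define

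$$S^*=S_0\cup\bigcup_{i\in I(S)}P_i^*,\qquad S^\circ=S_0\cup\bigcup_{i\in I(S)}P_i^\circ .$$

**Lemma 3.4.** *For every stable set $S$, the sets $S^*$ and $S^\circ$ are stable, and*

$$g(S)\le g(S^*),\qquad \hat w(S)-\mu\le g(S^*).$$

*If $S$ is maximal, then $\hat w(S^\circ)-\mu=g(S^*)$.*

*Proof.* Replace one pair $P_i$ by any $P\in\mathcal P_i$. The set $S\setminus P_i$ avoids $N[P_i]=R_i=N[P]$. So the new set is stable and has the same closed neighborhood as $S$. By Lemma 3.1(b), its special pairs are $P$ and those contained in $S\setminus P_i$. Thus the replacement changes neither $I(S)$ nor $S_0$. Repeating it shows that $S^*$ and $S^\circ$ are stable, and that they are maximal if $S$ is. By Lemma 3.3,

$$g(S)=c(S_0)+\sum_{i\in I(S)}\bigl(c(P_i)+q(P_i)\bigr)\le c(S_0)+\sum_{i\in I(S)}\gamma_i=g(S^*).$$

By (2),

$$\hat w(S)-\mu=c(S_0)+\sum_{i\in I(S)}c(P_i)+\sum_{i=1}^k\mu_i\bigl(|S\cap N[v_i]|-1\bigr). \tag{3}$$

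We have $|S\cap N[v_i]|\le 2$, with equality exactly when $i\in I(S)$ and $P_i\subseteq N(v_i)$. In that case $c(P_i)+\mu_i\le c(P_i^\circ)+\mu_i=\gamma_i$. In every other case, the $i$th term of the last sum is nonpositive, and if $i\in I(S)$, then $c(P_i)\le c(P_i)+q(P_i)\le\gamma_i$. This proves the second inequality.

Finally, let $S$ be maximal. Then $S^\circ$ is maximal and meets every $N[v_i]$. It does so in two vertices if $i\in I(S)$, and in one vertex otherwise. So (3), applied to $S^\circ$, has the value $c(S_0)+\sum_{i\in I(S)}\gamma_i$. ∎

**Theorem 3.5.** *Let $(G,w)$ be a normal instance satisfying (∗), and let $T$ be a maximum weight stable set of $(\underline G,\hat w)$. Then $X(T^*)$ is an optimal solution of the GSSP, and its weight is $\hat w(T)-\mu$. Consequently, for closed graphs satisfying (∗), the GSSP reduces in polynomial time to one MWSSP on $\underline G$.*

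*Proof.* By Lemma 2.2, the optimal value is $g(S)$ for some maximal stable set $S$. Lemma 3.4 gives

$$g(S)\le g(S^*)=\hat w(S^\circ)-\mu\le\hat w(T)-\mu\le g(T^*)\le g(S),$$

so equality holds throughout. The core, the reflections of Lemma 3.2 and the quantities in (2) can all be computed in polynomial time, by Lemma 2.1 and enumeration of pairs. ∎

## 4 Computing the new weights in linear time

In this section $G$ is claw-free. We use tables indexed by two vertices, with constant access time. Their initialization can be avoided by the standard device in [1, Exercise 2.12]. Initializing them explicitly would cost $O(n^2)$, which would not affect the final bound $O(n^2\log n)$.

**Lemma 4.1.** *Let $W_1,\dots,W_r\subseteq V$ be sets without triples, and suppose that each vertex lies in at most two of them. Then $\sum_i|W_i|^2\le 8m+4n$.*

*Proof.* The complement of $\underline G[W_i]$ has no triangle, so it has at most $|W_i|^2/4$ edges by Mantel's theorem. Hence $|W_i|^2\le 4|E(G[W_i])|+2|W_i|$. In the sum over $i$, each vertex and each edge is counted at most twice. ∎

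**Lemma 4.2.** *Let $G$ be pure and claw-free. In $O(n+m)$ time we can compute all values $w(\operatorname{ex}(u))$, list all $\{u,u'\}$ with $J(u,u')\neq\emptyset$, find the base and the weight of each such set $J(u,u')$, and find $Z$.*

*Proof.* Since $\operatorname{ex}(u)\subseteq N[u]$, the values $w(\operatorname{ex}(u))$ are found in linear time. For the same reason, $\operatorname{ex}(u)$ contains no triple. So it has at most two minimal elements, and every solution contained in it has a base of size at most two.

For each minimal vertex $v$, let $W_v=\{u\mid v\preceq u\}\subseteq N[v]$. These sets satisfy the hypothesis of Lemma 4.1. We have $J(u,u')\ne\emptyset$ if and only if $u$ and $u'$ lie in a common $W_v$. Hence the required list, in which we allow $u=u'$, has length $O(n+m)$ and can be produced in that time.

Order the vertices by nondecreasing $|\operatorname{ex}(u)|$. This order extends $\prec$. By bucket sorting, arrange the adjacency lists in this order, and arrange the listed sets $\{u,u'\}$ according to their later vertex. Let $L(u)$ be the base of $\operatorname{ex}(u)\setminus\{u\}$. To find it, scan this set from last to first, and keep a vertex if it lies below no vertex already kept. At most two vertices are kept, so all the sets $L(u)$ are found in linear time.

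Now process the list in order. Let $u$ be the later vertex of $\{u,u'\}$. If $u'\preceq u$, then $J(u,u')=\operatorname{ex}(u')$. Otherwise $u\notin\operatorname{ex}(u')$, and

$$J(u,u')=\bigcup_{p\in L(u)}J(p,u').$$

Both $p$ and $u'$ precede $u$, so each set on the right is empty or has already been processed. The base of $J(u,u')$ therefore consists of the maximal elements among at most four known vertices. If this base is $\{s\}$, the weight is $w(\operatorname{ex}(s))$. If it is $\{s,s'\}$, the weight is

$$w(\operatorname{ex}(s))+w(\operatorname{ex}(s'))-w(J(s,s')),$$

which is known because $s,s'\prec u$. Thus each entry takes constant time.

Finally, $Z$ is the union of the sets $J(P)$ over all pairs $P$. We mark the vertices of their bases, and take the union of $\operatorname{ex}(s)$ over the marked vertices $s$. ∎

The algorithm is as follows.

(0) Find a solution and reflect at it.

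(1) Find $Z$ and $C$, and reflect at $Z\setminus C$.

(2) Find an optimal solution of $G[C]$ and reflect at it.

(3) Compute the special pairs and the weights $\hat w$.

(4) Find a maximum weight stable set $T$ of $(\underline G,\hat w)$.

(5) Construct $X(T^*)$ and undo the reflections.

**Theorem 4.3.** *The GSSP for a claw-free bidirected graph $G$ reduces in $O(n+m)$ time to one MWSSP on $\underline G$. It can therefore be solved in $O(n^2\log n)$ time.*

*Proof.* The algorithm is correct by Lemma 3.2 and Theorem 3.5. In Step (4) we may discard the vertices of nonpositive weight and apply the $O(n^2\log n)$ algorithm for the MWSSP on claw-free graphs [17]. We show that the other steps take $O(n+m)$ time. For Step (0) this is Lemma 2.1.

*Step (1).* Find $Z$ by Lemma 4.2. Let $Z'$ consist of the vertices of $Z$ that conflict with no vertex of $Z$. By equation (1), $Z\setminus Z'\subseteq C\subseteq Z$. Since $Z$ is a down-set and conflicts are inherited upward, $Z'$ is a solution. So $G{:}Z'$ is pure. Applying Lemma 4.2 to this graph tells us for which $v\in Z'$ the side $N^+(v)$ in $G$ contains a pair. This determines $C$.

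*Step (2).* Now $C$ is a down-set, and so is each component $K$ of $G[C]$. The solutions of $G[K]$ are the sets $\operatorname{ex}(S)$ with $S\subseteq K$ stable. By Lemmas 3.1(c) and 4.1, these stable sets have size at most two and can be enumerated, over all components, in $O(n+m)$ time. After an application of Lemma 4.2 to the current instance, each weight $w(\operatorname{ex}(S))$ is available in constant time.

*Step (3).* One more application of Lemma 4.2 gives $c$ and $q$. Select one vertex from each component of $G[C]$. The selected vertices form a stable set, so by claw-freeness each vertex of $G$ lies in at most two of their closed neighborhoods. By Lemma 4.1, all pairs in these neighborhoods can be listed in linear time.

For each selected vertex $v$, take one pair $P\subseteq N(v)$ and write down $R(v)=N[P]$. Each vertex belongs to at most two of the pairs taken, so these sets have total size $O(n+m)$. Radix sorting identifies the equal ones in linear time. This gives $R_1,\dots,R_k$, and we choose $v_1,\dots,v_k$ among the selected vertices.

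By Lemma 3.1(c), we now know the index of $R(v)$ for every $v\in C$. The family of a pair $P$ with $J(P)\ne\emptyset$ can be read from any vertex of the base of $J(P)$. Thus all $O(n+m)$ special pairs are listed together with their families. The pairs $P_i^*$ and $P_i^\circ$ and the weights $\hat w$ follow in linear time.

*Step (5).* One scan of the special pairs gives $T^*$, and one scan of the adjacency lists gives $X(T^*)$. ∎

## 5 Modules, fork-free graphs and banner-free graphs

A nonempty vertex set $M$ of an undirected graph is a *module* if every vertex outside $M$ is adjacent to all of $M$ or to none of it. A graph is *prime* if it has at least four vertices and its only modules are the singletons and the whole vertex set. A vertex set is *co-connected* if it induces a connected subgraph of the complement. The *co-components* of a graph are the components of its complement.

An *expansion* of a graph $H$ is obtained by replacing each vertex by a nonempty clique. Two of these cliques are complete to each other if the original vertices are adjacent, and have no edges between them otherwise. Expansion preserves the absence of an induced claw, banner or $K_{2,3}$, because none of these graphs has two vertices with the same closed neighborhood.

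In the MWSSP, a module can be contracted to one vertex carrying its optimal weight. In the GSSP, different neighbors of a module may force different solutions on it. We therefore replace the module by a clique with one vertex for each forced solution.

**Lemma 5.1.** *Let $G$ be closed, and let $M_1,\dots,M_k$ be a partition of $V$ into co-connected modules of $\underline G$. Write $i\sim j$ if $M_i$ is complete to $M_j$. Given an optimal solution $Y_i$ of each $G[M_i]$, the GSSP for $G$ reduces in polynomial time to the GSSP for a closed graph $G'$ of the following form. Its vertex set is the disjoint union of cliques $B_1,\dots,B_k$, each of size less than $k$. The cliques $B_i$ and $B_j$ are nonempty and complete to each other if $i\sim j$, and have no edges between them otherwise.*

*Proof.* Let $i\sim j$ and $u\in M_i$. The two sides of $u$ are complete to each other and $M_j$ is co-connected, so $M_j$ lies in one side of $u$. Put

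$$\Gamma_{ij}=\{u\in M_i\mid M_j\subseteq N^-(u)\}.$$

This equals $\Gamma(z)\cap M_i$ for each $z\in M_j$, so it is a solution of $G[M_i]$ by Lemmas 2.1 and 2.3. For $X\subseteq V$, the edges from $u$ to $M_j$ are active at $u$ exactly when $u\in X\triangle\Gamma_{ij}$. Hence $X$ satisfies all constraints between $M_i$ and $M_j$ if and only if

$$X\cap M_i=\Gamma_{ij}\quad\text{or}\quad X\cap M_j=\Gamma_{ji}. \tag{4}$$

Furthermore,

$$i\sim j,\ \ i\sim l,\ \ \Gamma_{ij}\ne\Gamma_{il}\quad\Longrightarrow\quad j\sim l,\ \ \Gamma_{jl}=\Gamma_{ji},\ \ \Gamma_{lj}=\Gamma_{li}. \tag{5}$$

Indeed, $M_j$ and $M_l$ lie in opposite sides of any $u\in\Gamma_{ij}\triangle\Gamma_{il}$, and (5) follows by applying (T) at $u$.

Let $B_i=\{(i,\Gamma_{ij})\mid j\sim i\}$, where equal sets $\Gamma_{ij}$ give the same vertex. Give $(i,\Gamma)$ the weight $w'_{(i,\Gamma)}=w(\Gamma)-w(Y_i)$. Join any two vertices of $B_i$ by a $(+,+)$-edge. For $i\sim j$, join each $(i,\Gamma)$ to each vertex of $B_j$. The sign of such an edge at $(i,\Gamma)$ is minus if $\Gamma=\Gamma_{ij}$, and plus otherwise.

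The resulting graph $G'$ is simple. To check (T), let $ab$ have a minus sign and $ad$ a plus sign at $a=(i,\Gamma)$. Then $b\in B_j$ for some $j\sim i$ with $\Gamma_{ij}=\Gamma$. There are two cases.

- If $d\in B_i$, then $bd$ is an edge with the same sign at $b$ as $ab$. Since $d\ne(i,\Gamma_{ij})$, its sign at $d$ is plus, as is that of $ad$.
- If $d\in B_l$ with $l\ne i$, then $\Gamma_{il}\neq\Gamma_{ij}$. By (5), $bd$ is an edge with the required signs.

So $G'$ is closed.

A set $X'$ is a solution of $G'$ if and only if it has at most one vertex in each $B_i$ and, whenever $i\sim j$, contains $(i,\Gamma_{ij})$ or $(j,\Gamma_{ji})$. Given such a set, define $X$ by taking $X\cap M_i=\Gamma$ if $(i,\Gamma)\in X'$, and $X\cap M_i=Y_i$ if $X'\cap B_i=\emptyset$. By (4), $X$ is a solution of $G$, and

$$w(X)=w'(X')+\sum_i w(Y_i).$$

Conversely, given a solution $X$ of $G$, let $X'$ consist of those $(i,X\cap M_i)$ that are vertices of $G'$. By (4), it is a solution of $G'$. The optimality of the sets $Y_i$ gives $w(X)\le w'(X')+\sum_i w(Y_i)$. Thus an optimal $X'$ yields an optimal $X$. ∎

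**Lemma 5.2.** *The GSSP for a closed graph $G$ can be solved in polynomial time with at most $n$ calls to the GSSP on closed graphs with at most $n^2$ vertices. The underlying graph in each call is an expansion of $K_1$ or of a prime induced subgraph of $\underline G$.*

*Proof.* We proceed recursively. A single vertex is trivial, and the components of a disconnected graph are solved separately. So let $\underline G$ be connected with $n\ge2$.

If the complement is disconnected, let $M_1,\dots,M_k$ be the co-components. The graph $\underline{G'}$ of Lemma 5.1 is then complete.

Otherwise, by Gallai's theorem [8], the maximal proper modules partition $V$, and choosing one vertex from each gives a prime induced subgraph $H$. Split each of these modules into its co-components, and call the resulting sets $M_1,\dots,M_k$. They are co-connected modules. The cliques $B_i$ that come from one maximal module together form a clique, so $\underline{G'}$ is an expansion of $H$.

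In both cases we solve each $G[M_i]$ recursively and then make one call for $G'$. The recursion tree has $n$ leaves and fewer than $n$ inner nodes. Every weight in a call is a difference of two sums of input weights, so it has polynomial size. ∎

For fork-free graphs we follow the scheme that Lozin and Milanič used for the MWSSP. It rests on their structure theorem.

**Lemma 5.3** ([12]; see also [6, Theorem 4])**.** *Let $H$ be a prime fork-free undirected graph and let $h$ be a vertex of $H$. Then every prime induced subgraph of $H-N[h]$ is claw-free.*

**Theorem 5.4.** *The GSSP for fork-free bidirected graphs can be solved in polynomial time.*

*Proof.* Let $\mathcal A$ be the class of closed graphs for which every prime induced subgraph of the underlying graph is claw-free. By Lemma 5.2 and Theorem 4.3, the GSSP for $\mathcal A$ is polynomially solvable.

By Lemma 5.2 again, it suffices to treat a closed graph $G$ such that $\underline G$ is complete or is an expansion of a prime fork-free graph $H$. In the first case $G\in\mathcal A$.

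In the second case, let $z$ belong to the clique that replaces a vertex $h$ of $H$. Then $\underline G-N(z)$ consists of the isolated vertex $z$ and an expansion of $H-N[h]$. A prime induced subgraph of it cannot contain $z$. It also cannot contain two vertices of one clique of the expansion, since they would form a module. So it is isomorphic to an induced subgraph of $H-N[h]$, and it is claw-free by Lemma 5.3. Hence $G-N(z)\in\mathcal A$.

We compute an optimal solution $Y_z$ of $G-N(z)$ for every $z$. By Lemma 2.3, the heaviest of the sets $\Gamma(z)\cup Y_z$ is an optimal solution of $G$. ∎

For banner-free graphs we use the full strength of Theorem 3.5. The next lemma is known, and we include its short proof.

**Lemma 5.5** ([4])**.** *A prime banner-free undirected graph has no induced $K_{2,3}$.*

*Proof.* Suppose that a triple $B$ is complete to a pair $P$. Let $W$ be the set of vertices complete to $B$, and let $M$ be the co-component of $W$ that contains $P$. Since the graph is prime, some $z\notin M$ has both a neighbor and a nonneighbor in $M$. As $M$ is co-connected, there are nonadjacent $a,a'\in M$ such that $z$ is adjacent to $a$ but not to $a'$. Then $z\notin B\cup W$.

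If $z$ has two nonneighbors in $B$, these form a banner with $a$, $a'$ and $z$. Otherwise $z$ has exactly two neighbors in $B$, and $B\cup\{z,a'\}$ induces a banner. ∎

**Theorem 5.6.** *The GSSP for a banner-free bidirected graph $G$ can be solved in polynomial time with at most $n$ calls to the MWSSP on induced subgraphs of $\underline G$. In particular, it is polynomially solvable for apple-free bidirected graphs and for $\{S_{1,1,3},\text{banner}\}$-free bidirected graphs.*

*Proof.* Consider a call made in Lemma 5.2. Its underlying graph is an expansion of an induced subgraph $H$ of $\underline G$, where $H$ is prime or is $K_1$. By Lemma 5.5, this expansion has no induced banner or $K_{2,3}$, so it satisfies (∗). Theorem 3.5 reduces the call to one MWSSP on the expansion. Keeping a heaviest vertex of each clique turns this into an MWSSP on $H$.

The two classes named in the theorem are banner-free and closed under taking induced subgraphs. The MWSSP is polynomially solvable for them by [5] and [11], respectively. ∎

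## 6 Graphs without a long claw

Let $\mathcal S$ be the class of forests in which every component has at most three leaves. These are the forests of paths and subdivided claws. We use two results on undirected graphs.

- For each fixed $H\in\mathcal S$, the MWSSP for $H$-free graphs can be solved in time $n^{O(\log^{19}n)}$ [9, Theorem 1.3].
- If a finite family $\mathcal F$ has no member in $\mathcal S$, then the MWSSP for $\mathcal F$-free graphs is NP-hard [2].

Time bounds in this section omit a factor polynomial in the encoding length of the weights.

For a closed graph $G$, let $G^{++}$ be the undirected graph on $V$ formed by the $(+,+)$-edges. Passing to $G^{++}$ is a transformation of the kind used in [18, 19]. It can create claws, but its effect on induced forests is confined to their leaves.

**Lemma 6.1.** *Let $F$ be an induced forest of $G^{++}$, and let $U$ be the set of vertices of degree at least two in $F$. Then $\underline G[U]=F[U]$.*

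*Proof.* Otherwise, some edge $uv$ with $u,v\in U$ has a minus sign at $v$. Let $z,z'$ be two neighbors of $v$ in $F$. They lie in $N^+(v)$, so they differ from $u$. By (T), there are edges $zu$ and $z'u$ with plus signs at $z$ and $z'$, and with the sign of $uv$ at $u$.

If that sign is plus, then $v,z,u,z'$ is a cycle of $F$. If it is minus, let $y,y'$ be two neighbors of $u$ in $F$. Then $y,y'\in N^+(u)$ and $z,z'\in N^-(u)$. By (T), each of $y,y'$ is joined to each of $z,z'$ by a $(+,+)$-edge, and again $F$ has a cycle. Both cases are impossible. ∎

**Theorem 6.2.** *Let $\mathcal F$ be a fixed finite family of undirected graphs. If $\mathcal F$ has a member in $\mathcal S$, then the GSSP for $\mathcal F$-free bidirected graphs can be solved in time $n^{O(\log^{19}n)}$. Otherwise it is NP-hard.*

*Proof.* An undirected graph is a closed bidirected graph with only $(+,+)$-edges, so the hardness follows from [2].

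Let $H\in\mathcal F\cap\mathcal S$. Choose $t\ge1$ such that $H$ is an induced subgraph of $tS_{t,t,t}$, the disjoint union of $t$ copies of $S_{t,t,t}$. Given an $\mathcal F$-free instance, reflect at the vertices of negative weight, so that $w\ge0$.

Every solution of $G$ is stable in $G^{++}$. Conversely, a stable set $S$ of $G^{++}$ is a solution of $G[S]$. By Lemma 2.1 it extends to a solution of $G$, whose weight is at least $w(S)$. So it suffices to solve the MWSSP on $G^{++}$.

By Lemma 6.1, an induced $tS_{t+1,t+1,t+1}$ in $G^{++}$ would give an induced $tS_{t,t,t}$ in $\underline G$. Hence $G^{++}$ is $tS_{t+1,t+1,t+1}$-free, and the algorithm of [9] applies. ∎

We do not prove polynomial solvability for all $H\in\mathcal S$. For the MWSSP, that statement is Conjecture 1.1 of [9]. The proof of Theorem 6.2 shows that this conjecture is equivalent to its counterpart for the GSSP on closed bidirected graphs.
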